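# The Lipschitz Cost of Federated Functional Boosting

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein guarantee for federated functional gradient boosting assumes a weak learner that approximates its query in the Lipschitz norm. We ask what remains possible if the weak hypotheses are merely Lipschitz. Suppose that the learner has edge $\gamma$ on the data and increases Lipschitz constants by a factor of at most $\kappa$. We show that boosting to relative error $\varepsilon$ multiplies the Lipschitz constant by $\varepsilon^{-p}-1$ in the worst case, where $p=\log(1+\kappa)/\log\frac1{1-\gamma}$. The bound is exact when $\varepsilon$ is a power of $1-\gamma$. It applies to every ensemble if the edge is measured in mean square, and to every additive ensemble if it is measured uniformly. In the uniform case, however, a min–max ensemble of $O(\log(1/\varepsilon))$ hypotheses pays only $O(\kappa/\gamma)$, which is optimal. For vector outputs we obtain a factor $\tilde O(\kappa\gamma^{-3/2})$, independent of accuracy and dimension. Finally, we determine the optimal order of the Wasserstein radius of convergence for both kinds of learner and both kinds of ensemble.

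## 1 Introduction

In federated functional minimization, each client fits weak hypotheses to its own data, and a server combines them into one model. A weak hypothesis is guaranteed to be accurate only on the data of the client that trained it. Lipschitz continuity is what carries this accuracy over to the nearby data of other clients.

Shen, Hassani, Kale and Karbasi (2021) use this observation in their method FFGB.L, whose limiting error is controlled by Wasserstein distances between the clients. Their weak learner must fit the query weakly on the data and must not increase its Lipschitz constant. It must also satisfy a third condition: its *error* must have a smaller Lipschitz constant than the query, by a fixed factor, on the whole input space. The first two conditions can be checked on the data or built into an architecture. The third requires matching derivatives everywhere, and we show that it makes a single weak hypothesis reveal all of the client's feature vectors.

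We therefore drop the third condition and ask: **can weak Lipschitz learners be boosted into strong Lipschitz learners?** The answer depends on the norm in which the learner is weak and on the way its hypotheses are combined.

**Contributions.**

1. **The exact cost of residual boosting.** Fitting residuals for $K$ steps multiplies the Lipschitz constant by at most $(1+\kappa)^K-1$. We prove that this elementary bound is exactly optimal for the accuracy reached, even against methods with unlimited oracle calls. For mean-square learners, no aggregation rule improves it. For uniform learners, no additive rule does (Theorem 1).

2. **Boosting at bounded cost.** For uniform learners we give a method, WaveBoost, whose cost is $(1+\delta)\kappa/\gamma$ at every accuracy. It makes $O(\delta^{-2}\log(1/\varepsilon))$ parallel calls, regardless of $\gamma$. The constant $\kappa/\gamma$ is optimal (Theorem 2).

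3. **Vector outputs.** Working coordinatewise in $\mathbb R^c$ loses a factor $\sqrt c$. We construct an ensemble whose cost is polynomial in $1/\gamma$ and independent of $c$ and $\varepsilon$ (Theorem 3).

4. **Federated convergence.** Averaging local WaveBoost models improves the error bound of FFGB.L under the weaker oracle (Theorem 4). With a common target, its error is linear in the Wasserstein-2 heterogeneity $\omega_2$. With additive ensembles or mean-square learners, the best possible order is $\omega_2^{1/(1+p)}$ (Theorem 5).

### 1.1 Related work

Residual fitting is gradient boosting for the square loss (Friedman, 2001), and Grubb and Bagnell (2011) analyze it under a contraction condition. The closest work is Shen et al. (2021), which keeps the Lipschitz cost at $1/\gamma$ by means of the third condition. We know of no earlier sharp bounds without that condition.

Abernethy et al. (2021) and Blum et al. (2022) boost adversarial robustness in classification, starting from learners that are robust on part of a reweighted distribution. Median boosting (Kégl, 2003) preserves Lipschitz constants, but its weak learner must already meet the final error tolerance on most of the weight. Our learners only reduce an error by the factor $1-\gamma$.

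Nonlinear aggregation is known to save oracle calls (Alon et al., 2021). Encoding labels before learning goes back to Dietterich and Bakiri (1995), and Prairie and Tan (2026) derive boosters from list-decodable codes. WaveBoost uses a periodic multiscale code, similar in spirit to that of Sreenivasan and Fiete (2011), and decodes it with the extension formula of McShane (1934). Other borrowed techniques are credited where they are used.

## 2 Preliminaries

### 2.1 Notation

Functions are defined on $\mathbb R^d$ and are real-valued, except in Section 3.3 and Appendix C. Feature distributions are compactly supported. We write $\|f\|_{\alpha,2}$ for the $\mathcal L^2(\alpha)$ norm, $\|f\|_{\alpha,\infty}$ for the supremum norm on $\operatorname{supp}(\alpha)$, and $\|f\|_{\rm lip}$ for the Lipschitz constant on $\mathbb R^d$. Clipping to $[-R,R]$ is denoted by $\Pi_R$, and the Wasserstein-$r$ distance by $\mathrm W_r$.

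Fix $\gamma\in(0,1)$ and $\kappa\ge1$, and set
$$\rho=1-\gamma,\qquad a=1+\kappa,\qquad p=\frac{\log a}{\log(1/\rho)},\qquad q=\frac\rho a=\rho^{1+p}.$$

### 2.2 Weak Lipschitz Learners and Their Ensembles

For $r\in\{2,\infty\}$, an **$\mathcal L^r$ oracle** for $\alpha$ answers every Lipschitz query $\phi$ with a function $h=\mathrm{WO}(\phi)$ such that
$$\|h-\phi\|_{\alpha,r}\le\rho\|\phi\|_{\alpha,r},\qquad \|h\|_{\rm lip}\le\kappa\|\phi\|_{\rm lip}.\tag{1}$$

An **ensemble** is a function $x\mapsto F(h_1(x),\dots,h_T(x))$, where the $h_t$ are oracle answers. It is **additive** if $F$ is affine. Our lower bounds allow any finite $T$, and allow the queries and $F$ to depend on all the data. In our algorithms, $F$ does not depend on the data.

**The Lipschitz contraction condition.** Started from zero, FFGB.L outputs an additive ensemble. Its oracle satisfies (1) with $r=\infty$ and $\kappa=1$, and in addition
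$$\|h-\phi\|_{\rm lip}\le\rho\|\phi\|_{\rm lip}.\tag{2}$$
Up to sign, its first query is the extension $u(x)=\min_j\{y_j+L\|x-x_j\|\}$ of the client's data.

**Proposition 1.** *Let $L>0$, and suppose that $|y_j-y_k|<L\|x_j-x_k\|$ for $j\ne k$. If $h$ satisfies (2) for the query $u$, then the local minima of $h$ are exactly the points $x_j$.*

*Proof.* Near $x_j$ we have $u(x)=y_j+L\|x-x_j\|$, so $h(x)-h(x_j)\ge\gamma L\|x-x_j\|$. From any other point, move a small distance $t$ towards an $x_j$ that attains the minimum defining $u$. This lowers $u$ by at least $Lt$, and hence lowers $h$ by at least $\gamma Lt$. ∎

We do not assume (2) in the rest of the paper.

## 3 Boosting without Lipschitz Contraction

We first study one client with a Lipschitz target $u$, and then return to the federated problem.

### 3.1 The Cost of Residual Boosting

Residual boosting sets $f^0=0$ and $f^{k+1}=f^k+\mathrm{WO}(u-f^k)$.

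**Theorem 1 (Lipschitz cost of residual boosting).** *Let $r\in\{2,\infty\}$.*

*(a) With any $\mathcal L^r$ oracle,*
$$\|f^K-u\|_{\alpha,r}\le\rho^K\|u\|_{\alpha,r},\qquad\|f^K\|_{\rm lip}\le(a^K-1)\|u\|_{\rm lip}.$$

*(b) For every $\varepsilon\in(0,1)$ there are a distribution $\alpha$ on $\mathbb R$, a target with $\|u\|_{\rm lip}=1$, and an $\mathcal L^r$ oracle for which*
$$\|f-u\|_{\alpha,r}\le\varepsilon\|u\|_{\alpha,r}\quad\Longrightarrow\quad\|f\|_{\rm lip}\ge\varepsilon^{-p}-1.$$
*For $r=2$ this holds for every ensemble $f$. For $r=\infty$ it holds for every additive ensemble $f$.*

At $\varepsilon=\rho^K$ the two bounds coincide. For fixed $\varepsilon$, the cost is exponential in $1/\gamma$. For example, it exceeds $10^6$ when $\kappa=1$ and $\gamma=\varepsilon=0.1$.

Both lower bounds use an oracle whose answers all satisfy one linear equation. For $r=2$ the equation is $h(-1)=h(1)$, which every ensemble inherits. For $r=\infty$ it says that a weighted sum of slopes, taken at geometrically decreasing scales, is zero.

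### 3.2 Boosting with a Min–Max Ensemble

The growth in Theorem 1(a) arises because each query contains earlier answers. WaveBoost instead queries fixed functions of the label. Let
$$\chi(y)=\Pi_1\big(2-\operatorname{dist}(y,\,2+8\mathbb Z)\big).$$
This wave is $1$-Lipschitz and $8$-periodic. It equals $1$ on $[1,3]$ and $-1$ on $[-3,-1]$.

> **Algorithm 1: WaveBoost$(u,B,\varepsilon,\delta)$**
>
> 1. Set $\eta=\delta/3$. Take all scales $s=B(1+\eta)^{-j}$ with $j\ge1$ and $s\ge\varepsilon B/4$, and all phases $b\in\eta\mathbb Z\cap[0,8)$.
> 2. For each $(s,b)$, set $\psi_{s,b}(y)=s\chi(y/s-b)$ and $h_{s,b}=\mathrm{WO}(\psi_{s,b}\circ u)$.
> 3. Return
> $$f(x)=\Pi_B\Big(\min_{|y|\le B}\Big\{y+\frac{1+\delta}\gamma\max_{s,b}\big(|h_{s,b}(x)-\psi_{s,b}(y)|-\rho s\big)_+\Big\}\Big).$$

**Theorem 2 (Guarantee of WaveBoost).** *Let $\varepsilon\in(0,\frac12]$ and $\delta\in(0,1]$. Suppose that $\|u\|_{\rm lip}\le L$ and $\|u\|_{\alpha,\infty}\le B$. With any $\mathcal L^\infty$ oracle, WaveBoost makes $O(\delta^{-2}\log(1/\varepsilon))$ calls, and its output satisfies*
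$$\|f-u\|_{\alpha,\infty}\le\varepsilon B,\qquad\|f\|_{\rm lip}\le(1+\delta)\frac{\kappa L}\gamma.$$
*Conversely, there is an instance on which every ensemble with this accuracy has $\|f\|_{\rm lip}\ge(1-\varepsilon)\kappa L/\gamma$.*

The proof shows that any two separated labels lie on opposite plateaus of a wave whose height is nearly their distance. Even a weak answer then distinguishes them by a $\gamma$ fraction of that height. For $\kappa=1$, we recover the constant $L/\gamma$ of FFGB.L up to the factor $1+\delta$, without condition (2).

### 3.3 Vector Outputs

Now let queries and answers take values in Euclidean $\mathbb R^c$, with $c\ge2$. Applying WaveBoost to each coordinate costs $O(\sqrt c\,\kappa/\gamma)$. Kirszbraun's theorem does not remove the factor $\sqrt c$, because the decoder measures its inputs in a maximum norm. Extension from general metric spaces into Hilbert space has unbounded cost (see Naor and Rabani, 2017). Nevertheless, the dimension can be eliminated.

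**Theorem 3 (Dimension-free boosting).** *Let $u:\mathbb R^d\to\mathbb R^c$ satisfy $\|u\|_{\rm lip}\le L$ and $\|u\|_{\alpha,\infty}\le B$. For every $\varepsilon>0$ and every $\mathcal L^\infty$ oracle, there is an ensemble $f$ with*
$$\|f-u\|_{\alpha,\infty}\le\varepsilon B,\qquad\|f\|_{\rm lip}\le C\kappa L\,\gamma^{-3/2}\sqrt{\log(2/\gamma)},$$
*where $C$ is an absolute constant. The queries have the form $\psi_t\circ u$. The maps $\psi_t$ and the aggregation rule depend only on $c,\gamma,\varepsilon,B$.*

We lift the label to Gaussian kernel features. At each input, a weak approximation to a tensor power of the lifted label confines it, approximately, to $\tilde O(1/\gamma)$ directions. Scalar WaveBoost then resolves these directions. We combine the estimates from different scales so that at most two are active at any input.

### 3.4 Federated Least Squares Minimization

Client $i\in\{1,\dots,N\}$ has a feature distribution $\alpha_i$ and an oracle for it. Ensembles may use the answers of all clients. Put
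$$\alpha=\frac1N\sum_i\alpha_i,\qquad\omega_r=\frac1N\sum_i\mathrm W_r(\alpha,\alpha_i).$$

**Assumption 1.** Client $i$ has labels $u_i(x)$, where $\|u_i\|_{\rm lip}\le L$ and $|u_i|\le B$ everywhere.

This covers the data model of FFGB.L, by clipping the extensions used there. Following that paper, let $f^*$ minimize $\frac1N\sum_i\|f-u_i\|_{\alpha_i,2}^2$ subject to $\|f\|_{\rm lip}\le L/\gamma$.

> **Algorithm 2: Federated WaveBoost**
>
> 1. Client $i$ sends $f_i=\text{WaveBoost}(u_i,B,\varepsilon,1)$.
> 2. The server returns $\bar f=\frac1N\sum_if_i$.

**Theorem 4 (Convergence result of Federated WaveBoost).** *Under Assumption 1, with $\mathcal L^\infty$ oracles,*
$$\|\bar f-f^*\|_{\alpha,2}^2\le2\varepsilon^2B^2+\frac{40\kappa BL\,\omega_1}\gamma.$$
*Conversely, for $B=L=1$ and every sufficiently small $\omega_1$, there is a two-client instance on which every ensemble has squared error at least $\frac{\kappa-\gamma}{2\gamma}\omega_1$.*

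For comparison, Theorem 3 of Shen et al. (2021) assumes (2) and has limiting squared error $O((DL^2+BL)\omega_1/\gamma^2)$, where $D$ bounds the Hausdorff distances between client supports. Its weak-learning error decays as $1/K$ in the number $K$ of local calls, while ours decays exponentially. Our output is $2\kappa L/\gamma$-Lipschitz, so it may exceed the constraint on $f^*$ by the factor $2\kappa$.

We next show that both the uniform oracle and the nonlinear aggregation are needed. Consider instances of Assumption 1 with $B=L=1$ and a common target $u_i=u$, so that we may take $f^*=u$. Define the optimal radius
$$\operatorname{Rad}(w)=\sup\ \inf_f\|f-u\|_{\alpha,2}.$$
The supremum is over such instances with $\omega_2\le w$ and over their oracles. The infimum is over ensembles, so it allows any number of communication rounds.

**Theorem 5 (Optimal radius of convergence).** *For $0<w\le1$, the radius $\operatorname{Rad}(w)$ has the following order, with constants depending only on $\gamma$ and $\kappa$. The lower bounds hold with two clients and finite supports in $\mathbb R$.*

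| | Additive ensembles | All ensembles |
|---|---|---|
| $\mathcal L^2$ oracles | $w^{1/(1+p)}$ | $w^{1/(1+p)}$ |
| $\mathcal L^\infty$ oracles | $w^{1/(1+p)}$ | $w$ |

As $\gamma\to0$, the exponent $1/(1+p)$ is asymptotic to $\gamma/\log(1+\kappa)$. In three of the four cases, a weaker learner thus worsens the exponent of the radius. In the fourth, it affects only the constant.

## 4 Towards Practical Oracles

Least squares training naturally gives a mean-square guarantee. If the learner also accepts sample weights, it can be made uniform.

Suppose that it is an $\mathcal L^2$ oracle for every distribution on a set of $M\ge2$ points. Given $\phi$ with maximum modulus $s>0$ on that set, reweight the points by exponential weights, using the gains $|\Pi_s(h_t)(x)-\phi(x)|/(2s)\in[0,1]$. Each round has mean gain at most $\rho/2$. The average regret after $T$ rounds is at most $\sqrt{\log M/(2T)}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For $T\ge8\gamma^{-2}\log M$, the average of the clipped answers therefore satisfies (1) with $r=\infty$ and edge $\gamma/2$. WaveBoost then achieves cost $O(\kappa/\gamma)$. By Theorem 1, changing only the labels cannot achieve this.

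Evaluating WaveBoost requires a one-dimensional piecewise linear minimization. The construction for Theorem 3 uses high-dimensional nets and is not efficient. We leave open whether polynomially many calls suffice, and whether its dependence on $\gamma$ can be improved to $1/\gamma$.

## Appendix A. Proof of Theorem 1

All oracles that we construct return constant queries unchanged. For other queries we rescale so that $\|\phi\|_{\rm lip}=1$. A function specified on a compact subset of $\mathbb R$ is extended linearly across the gaps, and by constants at both ends.

### A.1 The upper bound

By (1), each step multiplies the norm of $u-f^k$ by at most $\rho$ and its Lipschitz constant by at most $a$. Hence
$$\|f^K\|_{\rm lip}\le\kappa\sum_{k<K}a^k\|u\|_{\rm lip}=(a^K-1)\|u\|_{\rm lip}.$$

### A.2 The lower bound for $r=2$

Write points of $[-1,1]$ as $x=\pm(1-t)$ with $t\in[0,1]$. For a $1$-Lipschitz $\phi$, define
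$$\phi^\circ(x)=\Pi_{\kappa t}(\phi(x)).$$
This function is $\kappa$-Lipschitz and vanishes at $\pm1$. The point $\pm(1-at)_+$ is within $\kappa t$ of $x$, so
$$|\phi^\circ(x)-\phi(x)|=(|\phi(x)|-\kappa t)_+\le\big|\phi(\pm(1-at)_+)\big|.\tag{3}$$

Let $\beta=2/p$, so that $a^{-\beta}=\rho^2$. Give each half of $[-1,1]$ the measure $\beta t^{\beta-1}dt$, and add an atom of weight $2/\rho^2$ at the origin. Let $\alpha$ be the normalization of this measure. We compute with the unnormalized weights.

**The oracle.** If $|\phi(0)|>1$, return the constant $\phi(0)$. Its squared error is at most $2$, which is at most $\rho^2$ times the atom's contribution to $\int\phi^2$.

Otherwise return $\phi^\circ$, which is exact at the origin. By (3) and the substitution $t'=at$, its squared error on $\{t\le1/a\}$ is at most $\rho^2$ times the non-atomic part of $\int\phi^2$. On $\{t>1/a\}$ it is at most $2\phi(0)^2$, which is $\rho^2$ times the atomic part. Thus (1) holds.

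**The target.** Let $u(x)=x$. Every ensemble satisfies $f(1)=f(-1)$. If $\|f\|_{\rm lip}=R<\infty$ and $e=u-f$, then
$$e(1-t)-e(t-1)\ge2\big(1-(1+R)t\big).$$
Consequently,
$$\int e^2\ge2\int_0^1\big(1-(1+R)t\big)_+^2\,\beta t^{\beta-1}dt=(1+R)^{-\beta}\int u^2.$$
Relative error $\varepsilon$ therefore forces $1+R\ge\varepsilon^{-p}$.

### A.3 The lower bound for $r=\infty$

We build a linear functional with a prescribed behavior across scales. This device is familiar from the interpolation of subspaces of codimension one (Ivanov and Kalton, 2001).

Fix $n\ge1$. Put $\theta=p/(1+p)$ and $\sigma=\kappa/(\kappa+\gamma)$, and define
$$\ell_j(s)=(1-\sigma)a^{-j}+\sigma\rho^{-j}s,\qquad J(s)=\min\{1,\ell_0(s),\dots,\ell_{n-1}(s)\}\quad(s\ge0).$$
The line $\ell_j$ meets the concave function $s^\theta$ at $q^j$ and $q^{j+1}$. Hence
$$J(s)\le s^\theta\quad(q^n\le s\le1),\qquad J(q^n)=a^{-n}.\tag{4}$$
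The function $J$ is concave, is positive at zero, and has kinks at $1,q,\dots,q^{n-1}$. It can therefore be written as
$$J(s)=w_n+\sum_{k=0}^{n-1}w_k\min\{1,s/q^k\},\qquad w_k>0,\quad\sum_{k=0}^nw_k=1.\tag{5}$$
We have $a\ell_j(qs)=\ell_{j-1}(s)$. Also $\ell_{-1}\ge\min\{1,\ell_0\}$, since all three lines pass through $(1,1)$ and $\ell_{-1}$ has the intermediate slope. Thus
$$J(s)\le aJ(qs).\tag{6}$$

For $0\le k\le n$, call the points $z_k\pm q^k$ *pair $k$*, where $z_k=12k/\rho$. Define
$$\nu(f)=\sum_{k=0}^nw_k\,\frac{f(z_k+q^k)-f(z_k-q^k)}{2q^k}.$$

**Lemma 1.** *If $\operatorname{supp}(\alpha)$ consists of pairs $0,\dots,n-1$ and one point of pair $n$, then $\alpha$ has an $\mathcal L^\infty$ oracle whose answers all satisfy $\nu(h)=0$.*

*Proof.* Let $s=\|\phi\|_{\alpha,\infty}$. After clipping, we may assume that $\phi$ is $1$-Lipschitz and $|\phi|\le s$ everywhere.

If $s>2/\rho$, give both points of pair $k$ the value $(1-\rho/2)\phi(z_k)$. The error is at most $\rho s/2+1\le\rho s$. Values on consecutive pairs differ by at most $12/\rho-6$, and these pairs are at least $12/\rho-2$ apart. So $h$ is $1$-Lipschitz, and $\nu(h)=0$.

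Suppose that $s\le2/\rho$. For $k<n$, put $r_k=s/q^k$. The slope $\tau_k$ of $\phi$ on pair $k$ satisfies $|\tau_k|\le\min\{1,r_k\}$. Keep the mean of the two values, and choose any new slope in
$$[\tau_k-\rho r_k,\ \tau_k+\rho r_k]\cap[-\kappa,\kappa].$$
This changes each value by at most $\rho s$. On pair $n$, keep the value at the support point and choose any slope in $[-\kappa,\kappa]$. Values on different pairs differ by at most $4s+2\kappa\le\kappa(12/\rho-2)$, so every such choice satisfies (1).

The least permitted slope on pair $k<n$ is at most
$$\max\big\{\min\{1,r_k\}-\rho r_k,\,-\kappa\big\}=\min\{1,r_k\}-a\min\{1,qr_k\}.$$
On pair $n$ it is $1-a$. By (5) and (6), the least attainable value of $\nu(h)$ is at most $J(s)-aJ(qs)\le0$. By symmetry, the greatest is at least $0$. The attainable values form an interval, which therefore contains $0$. ∎

Choose $n$ with $\rho^n\le\varepsilon$, and take $\alpha$ and its oracle from Lemma 1. Let $u(z_k\pm q^k)=\pm q^k$. Then $\|u\|_{\rm lip}=\|u\|_{\alpha,\infty}=\nu(u)=1$.

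An additive ensemble has $\nu(f)=0$. Suppose that it has error at most $\varepsilon$ and Lipschitz constant $R<\infty$. The slope of $u-f$ on pair $k$ is at most $1+R$, and for $k<n$ it is also at most $\varepsilon/q^k$. Hence
$$1=\nu(u-f)\le(1+R)\,J\Big(\frac\varepsilon{1+R}\Big).$$
If $1+R<\varepsilon^{-p}$, the argument of $J$ lies in $[q^n,1]$. Then (4) bounds the right side by $((1+R)\varepsilon^p)^{1/(1+p)}<1$, a contradiction. ∎

## Appendix B. Proof of Theorem 2

There are $O(\delta^{-1}\log(1/\varepsilon))$ scales and $O(\delta^{-1})$ phases. Each answer is $\kappa L$-Lipschitz. Maxima, minima and clipping preserve a common Lipschitz bound, so $\|f\|_{\rm lip}\le(1+\delta)\kappa L/\gamma$.

Fix $x\in\operatorname{supp}(\alpha)$ and let $y_0=u(x)$. By (1), we have $|h_{s,b}(x)-\psi_{s,b}(y_0)|\le\rho s$ for all $(s,b)$. Taking $y=y_0$ shows that the minimum in Algorithm 1 is at most $y_0$. Candidates $y\ge y_0-\varepsilon B$ contribute at least $y_0-\varepsilon B$.

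Now let $-B\le y<y_0-\varepsilon B$, and put $\Delta=(y_0-y)/2$. One of the scales satisfies
$$1+\eta\le\Delta/s\le(1+\eta)^2\le1+\delta.$$
Choose a phase with $(y_0+y)/(2s)-b\in[0,\eta]$ modulo $8$. Then, modulo $8$, we have $y_0/s-b\in[1,3]$ and $y/s-b\in[-3,-1]$. Therefore $\psi_{s,b}(y_0)=s$ and $\psi_{s,b}(y)=-s$, and
$$|h_{s,b}(x)-\psi_{s,b}(y)|-\rho s\ge2\gamma s\ge\frac{\gamma(y_0-y)}{1+\delta}.$$
This candidate contributes at least $y_0$. The minimum thus lies in $[y_0-\varepsilon B,y_0]$, and clipping cannot increase its error.

For the converse, rescale to $B=L=1$, and take $\operatorname{supp}(\alpha)=\{-1,1\}$ and $u(x)=x$. The oracle returns $\gamma\phi(-1)$ on $(-\infty,-\gamma/\kappa]$ and $\gamma\phi(1)$ on $[\gamma/\kappa,\infty)$, and interpolates linearly between them. This satisfies (1). Every ensemble has $f(\pm\gamma/\kappa)=f(\pm1)$. An accurate one must therefore rise by at least $2(1-\varepsilon)$ over an interval of length $2\gamma/\kappa$. ∎

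## Appendix C. Proof of Theorem 3

Rescale to $B=1$ and write $S=\operatorname{supp}(\alpha)$. All implied constants are absolute. The oracle answers scalar queries through its first coordinate, so Theorem 2 is available.

Let $\Phi:\mathbb R^c\to\mathcal H$ be the Gaussian feature map into a separable real Hilbert space:
$$\langle\Phi(y),\Phi(y')\rangle=e^{-\|y-y'\|^2/2}.$$
It is smooth and $1$-Lipschitz. Its second derivative in any unit direction has norm $\sqrt3$.

### C.1 One scale

**Lemma 2.** *There is $R=O(\kappa L\gamma^{-3/2}\sqrt{\log(2/\gamma)})$ with the following property. For every $s>0$, some $\mathcal H$-valued ensemble $z_s$ satisfies $\|z_s\|_{\rm lip}\le R/s$ and $\|z_s(x)-\Phi(u(x)/s)\|\le1/20$ on $S$.*

The plan resembles semi-verified learning (Charikar et al., 2017): unreliable information supplies a few directions, and reliable information resolves them.

*Proof.* Put $v(x)=\Phi(u(x)/s)$, $\tau=1/100$ and $k=\lceil2\tau^{-2}\log(4/\gamma)\rceil$.

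**Step 1: a weak approximation to $v^{\otimes k}$.** We use random Fourier features (Rahimi and Recht, 2007). Let $m=\lfloor c/2\rfloor$. For $\Omega\in\mathbb R^{m\times c}$, define the unit vector
$$\psi_\Omega(y)=m^{-1/2}\big(\cos(\sqrt k\,\Omega y/s),\ \sin(\sqrt k\,\Omega y/s)\big)\in\mathbb R^{2m}\subseteq\mathbb R^c.$$
Its Lipschitz constant in $y$ is at most $\sqrt{k/m}\,\|\Omega\|_{\rm op}/s$. Let $\Omega$ have independent standard Gaussian entries. Then $\mathbb E\|\Omega\|_{\rm op}^2=O(c)$ (Vershynin, 2018, Theorem 4.4.5), and
$$\mathbb E\langle\psi_\Omega(y),\psi_\Omega(y')\rangle=\langle\Phi(y/s)^{\otimes k},\Phi(y'/s)^{\otimes k}\rangle.\tag{7}$$

Let $h_\Omega$ be the answer to $\psi_\Omega\circ u$, projected pointwise onto the ball of radius $\sqrt\gamma$. If $\|\psi\|=1$ and $\|h-\psi\|\le\rho$, then $\langle h,\psi\rangle\ge\gamma$, and also
$$\langle h,\psi\rangle\ge\tfrac12(\|h\|^2+1-\rho^2)\ge\sqrt\gamma\,\|h\|.$$
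Hence $\langle h_\Omega(x),\psi_\Omega(u(x))\rangle\ge\gamma$ on $S$, whether or not the projection is active.

To use finitely many queries, approximate $\Omega$ in mean square by a finite-valued function $\hat\Omega$ of $\Omega$. For $\|y\|\le1$,
$$\|\psi_\Omega(y)-\psi_{\hat\Omega}(y)\|\le\sqrt{k/m}\,\|\Omega-\hat\Omega\|_{\rm op}/s.$$
A sufficiently close approximation therefore has $\mathbb E\|\hat\Omega\|^2_{\rm op}=O(c)$ and $\mathbb E\langle h_{\hat\Omega}(x),\psi_\Omega(u(x))\rangle\ge\gamma/2$ on $S$.

View $h_{\hat\Omega}(x)$ as a square-integrable function of $\Omega$. Project it onto the closed span of the functions $\Omega\mapsto\psi_\Omega(y)$, and map that span into $\mathcal H^{\otimes k}$ by the isometry given by (7). This produces an ensemble $H$ with
$$\|H(x)\|\le\sqrt\gamma\ \text{ everywhere},\qquad\|H\|_{\rm lip}=O(\sqrt k\,\kappa L/s),\qquad\langle H,v^{\otimes k}\rangle\ge\gamma/2\ \text{ on }S.\tag{8}$$

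**Step 2: a small operator that nearly fixes $v$.** Define $M=M(x)$ by letting $M^*e$, for $e\in\mathcal H$, be the list of the $k$ contractions of $H(x)$ with $e$, one for each tensor factor. Then $M$ is linear in $H$, and its Hilbert–Schmidt norm is $\|M\|_{\rm HS}=\sqrt k\|H\|$. Set
$$\mu=\gamma\tau,\qquad Q=(MM^*+\mu^2I)^{-1},\qquad A=I-\mu^2Q.$$
The inequality $t/(t^2+\mu^2)\le1/(2\mu)$ gives $\|QM\|_{\rm op}\le1/(2\mu)$ and
$$\|A\|_{\rm HS}\le\|M\|_{\rm HS}/(2\mu)=O(\sqrt{k/\gamma}).\tag{9}$$
With primes denoting values at a second input $x'$,
$$A-A'=\mu^2Q\big[M(M-M')^*+(M-M')M'^*\big]Q'.$$
Since $\|Q\|_{\rm op},\|Q'\|_{\rm op}\le\mu^{-2}$, it follows that
$$\|A-A'\|_{\rm HS}\le\frac{\|M-M'\|_{\rm HS}}\mu=O\Big(\frac{k\kappa L}{\gamma s}\Big)\|x-x'\|.\tag{10}$$

Fix $x\in S$ and a unit vector $e$, and let $P=I-ee^*$. The projection $I-P^{\otimes k}$ is dominated by the sum of the $k$ commuting projections that apply $ee^*$ in one factor. Thus $\|H-P^{\otimes k}H\|\le\|M^*e\|$, and (8) gives
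$$\gamma/2\le\|M^*e\|+(1-\langle e,v\rangle^2)^{k/2}.$$
If $|\langle e,v\rangle|>\tau$, the last term is at most $\gamma/4$, so $\|M^*e\|\ge\gamma/4$. By homogeneity, every $e\in\mathcal H$ satisfies
$$|\langle e,v\rangle|\le\tau\|e\|+(4/\gamma)\|M^*e\|.$$
Apply this to $e=(I-A)w$ for unit vectors $w$. Here $\|e\|\le1$ and $\|M^*e\|\le\mu/2$, so
$$\|v-Av\|\le3\tau\quad\text{on }S.\tag{11}$$

**Step 3: estimating $Av$.** Take a finite $\zeta$-net $\mathcal N$ inside the compact set $\{\Phi(y/s):\|y\|\le1\}$. For $w\in\mathcal N$, apply WaveBoost to $x\mapsto\|v(x)-w\|$. We obtain $g_w$ with error at most $\zeta$ on $S$, with $|g_w|\le2$ everywhere, and with Lipschitz constant at most $R_0=2\kappa L/(\gamma s)$. Define
$$g(\xi,x)=\min_{w\in\mathcal N}\{\langle\xi,w\rangle+\|\xi\|g_w(x)\}.$$
This function is $3$-Lipschitz in $\xi$ and $R_0\|\xi\|$-Lipschitz in $x$. On $S$, every term is at least $\langle\xi,v\rangle-\zeta\|\xi\|$, and the nearest net point gives at most $\langle\xi,v\rangle+3\zeta\|\xi\|$. Therefore
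$$|g(\xi,x)-\langle\xi,v(x)\rangle|\le3\zeta\|\xi\|\quad\text{on }S.\tag{12}$$

We finish with the Gaussian average that defines the Steiner point of a convex body. Let $(e_j)$ be an orthonormal basis of $\mathcal H$, and let $G_j$ be independent standard Gaussians. The series $AG=\sum_jG_jAe_j$ converges in mean square, with $\mathbb E\|AG\|^2=\|A\|_{\rm HS}^2$. Set
$$z_s(x)=\sum_j\mathbb E\big[G_j\,g(A(x)G,x)\big]e_j.$$
By Bessel's inequality, $Y\mapsto\sum_j\mathbb E[G_jY]e_j$ is a contraction from square-integrable random variables to $\mathcal H$. It sends $\langle AG,v\rangle$ to $Av$.

By (12), we have $\|z_s-Av\|\le3\zeta\|A\|_{\rm HS}$ on $S$. By (9), we can choose $\zeta$, depending only on $\gamma$, so that this is at most $\tau$. With (11), the error is at most $4\tau<1/20$. The contraction property also gives
$$\|z_s(x)-z_s(x')\|\le3\|A-A'\|_{\rm HS}+R_0\|A\|_{\rm HS}\|x-x'\|.$$
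The Lipschitz bound follows from (9) and (10), because $k=O(\log(2/\gamma))=O(1/\gamma)$. ∎

### C.2 Combining the scales

**Lemma 3.** *Let $U_y$ be the open ball of radius $1/8$ about $\Phi(y)$. There is a map $\Gamma:\bigcup_yU_y\to\mathbb R^c$ that, on each $U_y$, is $3$-Lipschitz and satisfies $\|\Gamma(z)-y\|\le1/2$.*

*Proof.* Let $\Gamma(z)$ maximize $w\mapsto\langle z,\Phi(w)\rangle$ over $\mathbb R^c$. If $z\in U_y$, any $w$ that does at least as well as $y$ has $\|\Phi(w)-\Phi(y)\|<1/4$, and hence $\|w-y\|<1/2$. On the ball $\|w-y\|\le1/2$, the second derivative of the objective in any unit direction is at most
$$-\tfrac34e^{-1/8}+\tfrac{\sqrt3}8<-\tfrac13.$$
So the maximizer exists and is unique. If $z,z'\in U_y$ have maximizers $w,w'$, strong concavity gives
$$\tfrac13\|w-w'\|^2\le\langle z-z',\Phi(w)-\Phi(w')\rangle\le\|z-z'\|\,\|w-w'\|.\qquad∎$$

We now use a Whitney-type decomposition by distance scales, as in Lee and Naor (2005). Let $s_j=2^{-j}$, and choose $n\ge0$ with $s_n\le\varepsilon$. Give $\mathcal H^{n+1}$ the norm $\|\mathbf z\|=\max_{0\le j\le n}s_j\|\mathbf z_j\|$. Call $\mathbf z$ *valid for $y$* if $\|y\|\le1$ and $\|\mathbf z_j-\Phi(y/s_j)\|\le1/20$ for all $j$. Let $t(\mathbf z)$ be the distance from $\mathbf z$ to the set of tuples that are valid for some $y$.

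Suppose that $t(\mathbf z)<s_j/15$. Since $1/20+1/15<1/8$, there is a single $y$ in the unit ball with $\mathbf z_i\in U_{y/s_i}$ for all $i\le j$. For these $i$, the map $Y_i(\mathbf z)=s_i\Gamma(\mathbf z_i)$ is defined, is locally $3$-Lipschitz, and lies within $s_i/2$ of $y$. With $Y_{-1}=0$, we obtain $\|Y_j-Y_{j-1}\|\le3s_j/2$. Define
$$F=\begin{cases}0,&t\ge1/20,\\ (1-\lambda_j)Y_{j-1}+\lambda_jY_j,&s_j/40\le t\le s_j/20,\quad 0\le j\le n,\\ Y_n,&t\le s_n/40,\end{cases}$$
where $\lambda_j=2-40t/s_j$.

These finitely many closed regions cover the space, and the formulas agree on overlaps. On each region, $F$ is locally Lipschitz with constant at most $3+(40/s_j)(3s_j/2)=63$. Following line segments shows that $F$ is globally $63$-Lipschitz.

Let $f(x)=F(z_{s_0}(x),\dots,z_{s_n}(x))$. By Lemma 2, $\|f\|_{\rm lip}\le63R$. For $x\in S$ the tuple is valid for $u(x)$, so $\|f(x)-u(x)\|\le s_n/2\le\varepsilon$. Every operation above is a fixed pointwise function of finitely many answers to queries of the stated form. ∎

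## Appendix D. Proof of Theorem 4

**Upper bound.** Let $\bar u=\frac1N\sum_iu_i$. The error $e_i=f_i-u_i$ is bounded by $2B$ and is $3\kappa L/\gamma$-Lipschitz. Hence $e_i^2$ is $12\kappa BL/\gamma$-Lipschitz. It is at most $\varepsilon^2B^2$ on $\operatorname{supp}(\alpha_i)$. Coupling $\alpha$ with $\alpha_i$ and using convexity gives
$$\|\bar f-\bar u\|_{\alpha,2}^2\le\varepsilon^2B^2+12\kappa BL\omega_1/\gamma.$$

Clipping does not increase the objective, and the minimizer is unique in $\mathcal L^2(\alpha)$, so we may assume that $|f^*|\le B$. Put $g=f^*-\bar u$. Since $\bar u$ is feasible, optimality gives $\sum_i\int(f^*-u_i)g\,d\alpha_i\le0$. Using $\sum_i(u_i-\bar u)=0$, we obtain
$$\|g\|_{\alpha,2}^2\le\frac1N\sum_i\int(u_i-\bar u)g\,d(\alpha_i-\alpha)\le8BL\omega_1/\gamma,$$
because each integrand is $8BL/\gamma$-Lipschitz. Adding the two estimates and doubling proves the upper bound.

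**Lower bound.** Let $\xi=2\gamma/(\kappa-\gamma)$ and $0<m\le1/4$. The common target is $u(x)=\Pi_1(x)$. Client 1 has masses $m,\frac12-m,\frac12$ at $-1-\xi,-1,1$, respectively. Its oracle returns $\gamma\phi$ on these points and sets $h(1+\xi)=h(-1-\xi)$. This satisfies (1), since $\gamma(2+\xi)=\kappa\xi$. Client 2 and its oracle are the mirror image.

Every ensemble takes equal values at $\pm(1+\xi)$. These points have labels $\pm1$ and $\alpha$-mass $m/2$ each, so its squared error is at least $m$. The monotone coupling gives
$$\omega_1=m\xi,\qquad\omega_2=\sqrt m\,\xi.\tag{13}$$
The squared error is thus at least $\omega_1/\xi$, as claimed. ∎

## Appendix E. Proof of Theorem 5

**Upper bounds.** For any Lipschitz $e$, an optimal coupling gives
$$\|e\|_{\alpha,2}\le\|e\|_{\alpha_i,2}+\|e\|_{\rm lip}\mathrm W_2(\alpha,\alpha_i).$$
Algorithm 2 therefore has error at most $\varepsilon+3\kappa w/\gamma$, with $\varepsilon$ arbitrarily small. With either kind of oracle, the average of the clients' $K$-step residual boosting models is additive and has error at most $\rho^K+a^Kw$. For the least $K\ge1$ with $q^K\le w$, this is at most $(1+a)w^{1/(1+p)}$.

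**Lower bound for $\mathcal L^\infty$ oracles and all ensembles.** Use the instance in (13) with $m=\min\{1/4,w^2/\xi^2\}$.

For the remaining bounds, let $n\ge1$ be least with $2q^n\le w$. Then $\rho^n\ge\rho(w/2)^{1/(1+p)}$. It suffices to give instances with $\omega_2\le2q^n$ and error $\Omega(\rho^n)$.

**Lower bound for $\mathcal L^\infty$ oracles and additive ensembles.** Use the pairs and the target of Appendix A.3. By (4) and (5), we have $\sum_{k\le n}w_kq^{-k}=J(q^n)/q^n=\rho^{-n}$. Both clients give pair $k$ the total mass $\rho^nw_kq^{-k}$. For $k<n$ they split it equally between the two points. On pair $n$, client 1 uses only the left point and client 2 only the right. Then $\omega_2\le2q^n$.

Give both clients the oracles of Lemma 1. Every additive ensemble has $\nu(f)=0$, so
$$1=\nu(u-f)\le\rho^{-n}\int|u-f|\,d\alpha\le\rho^{-n}\|u-f\|_{\alpha,2}.$$

**Lower bound for $\mathcal L^2$ oracles and all ensembles.** Let $t_k=a^{-k}$ and $z=1+2t_n/\rho$. Put weight $m_0=18/(\gamma\rho^2)$ at the origin, and weight $\rho^{2k}$ at each of the *level-$k$* points $\pm(1-t_k)$, for $1\le k\le n$. To obtain $\alpha_1$, move a fraction $\eta=\rho^2/8$ of the weight at $1-t_n$ to $z$, and normalize. Client 2 and its oracle are the mirror image.

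We describe the oracle of client 1, using unnormalized weights. If $|\phi(0)|>1$, it returns the constant $\phi(0)$. The weight away from the origin is at most $2\rho^2/\gamma$, and the error there is at most $z\le3/\rho$. The squared error is thus at most $18/\gamma\le\rho^2m_0\phi(0)^2$.

Otherwise it returns the function $\phi^\circ$ of Appendix A.2 on $[-1,1]$, and sets
$$h(z)=h(-z)=\Pi_{2t_n/\rho}(\phi(z)).$$
This function is $\kappa$-Lipschitz and exact at the origin. By (3), the weighted squared error at level $k$ is at most $\rho^2$ times the contribution of level $k-1$ to $\int\phi^2$. Here level $0$ is the origin, whose weight exceeds $2$.

It remains to bound the error $e=(|\phi(z)|-2t_n/\rho)_+$ at $z$. If $e\le\rho|\phi(z)|$, the contribution of $z$ itself suffices. Otherwise $e>2t_n$, and
$$|\phi(1-t_n)|\ge e-t_n\ge e/2.$$
Since $4\eta\le\rho^2(1-\eta)$, the weighted squared error at $z$ is then at most $\rho^2$ times the contribution of $1-t_n$, which has not been used above. Thus (1) holds.

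Take $u(x)=\Pi_1(x)$. Every ensemble has $f(z)=f(-z)$. These points have labels $\pm1$ and $\alpha$-mass $\Omega(\rho^{2n})$, so the error is $\Omega(\rho^n)$. Finally, transforming $\alpha_i$ into $\alpha$ moves mass at most $\eta\rho^{2n}/m_0$ by a distance of at most $3t_n/\rho$. Hence $\omega_2\le\rho^nt_n=q^n$. The same instance applies to additive ensembles, which completes the table. ∎
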